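# Opponent Models Preventing Inattention Blindness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player that selects sensors according to its own belief can be *blinded*: an opponent who departs from the presumed policy drives the belief in the true state toward zero. We ask whether a better model of the opponent prevents this. For the value-weighted greedy rule of Karabag, Milzman, and Topcu with exact Bayesian updates, the answer is no. There is a game in which, whatever the model, an opponent with $m$ actions keeps this belief at most $m^{-t}$ at all times $t$ with probability $1/2$. The answer becomes yes if the player rounds its belief at random, with arbitrarily small total error. For every game and every sensor and action rule, we then construct a model under which the belief in the true state stays above $t^{-1-o(1)}$ with high probability against every opponent. A Kraft inequality characterizes the attainable rates, up to a factor $n/(n-2)$ for games with $n$ states. We also determine the cost of exact updates. For a discount factor $\gamma>1/m$, the best value-loss guarantee is a power of the entropy threshold with exponent $\log(1/\gamma)/\log m$.

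## I. Introduction

A *rationally inattentive* agent [1] acquires only the information that it expects to be useful. Its belief determines what it observes, and what it observes determines its next belief. An adversary can exploit this loop. A guard who considers a corridor empty stops checking it, and a network operator who considers a host clean stops reading its logs. In both cases, the error suppresses the evidence that would correct it.

Karabag, Milzman, and Topcu [2] formalize this *inattention blindness* in zero-sum stochastic games. Player 1 greedily selects sensors to minimize a value-weighted entropy, and it propagates its belief under the presumption that Player 2 follows a security policy. Player 2 knows the belief and profits by deviating. Since the presumption is what goes wrong, it is natural to ask: *is there anything that Player 1 could presume about its opponent so that it cannot be blinded?* We keep the sensor and action rules fixed, and we let Player 2 know the presumption.

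We measure blindness by $\beta_t$, the largest expected value of $1/b_t(s_t)$ that Player 2 can cause, where $b_t(s_t)$ is the belief in the true state. For a correctly specified filter on $n$ states, this expectation is at most $n$. The answer depends on whether the presumed policy may react to Player 1's belief, and on whether Player 1 rounds its belief at random. The table gives the best growth of $\beta_t$ that can be guaranteed in all games where Player 2 has $m$ actions.

| Presumed policy depends on | Exact updates | Random rounding |
|---|---|---|
| state and time | $m^t$ | $m^t$ |
| state, time, and current belief | $m^t$ | $t^{1+o(1)}$ |
| state and Player 1's entire history | $m^t$ | $t^{1+o(1)}$ |

The rounding never moves a belief by more than a factor $1+O(\varepsilon)$ from the exact posterior under the presumption, and $\varepsilon>0$ can be arbitrarily small. So little noise suffices because the presumption can place the belief on a boundary where the sensor choice switches. For a fixed game, we compute the presumption in time polynomial in the horizon. Player 1 may also keep most of its prior weight on the security policy.

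*Related work:* The model of [2] combines online sensor selection [3] with the $Q_{\text{MDP}}$ heuristic [4]. That work bounds the value loss when the presumption is correct and shows that myopic deception never hurts Player 2. It does not bound the damage from deception or vary the presumption. Persistent errors caused by selective attention are studied without an adversary in [5].

The closest ideas come from forecasting. Deterministic forecasters can be made miscalibrated [6], whereas randomized ones can guarantee calibration [7]. Fixed-point arguments produce forecasts that withstand a given test on every outcome [8], [9]. We borrow the combination of a fixed point with a small random rounding from Kakade and Foster [10] and Foster and Hart [11]. Their forecaster may announce any distribution and then sees the outcome. In our problem, the state may never be revealed, the belief must come from a feasible policy of the opponent, and the belief selects the observations. There is no record of past errors to correct, so our fixed point is instead built from the opponent's continuation values.

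Least favorable priors are classical in robust Bayesian analysis [12]. Solvers for one-sided partially observable games [13] find secure strategies by replacing Player 1's decision rules altogether. Robust and universal filters [14], [15] do not choose their observations, and sequential tests for deviations [16] rely on observing the play.

## II. Preliminaries and Notation

We write $[m]=\{1,\dots,m\}$ and set $1/0=\infty$. Entropy $H$ is in bits, and $h$ is the binary entropy function. Let $g(u,v)=(u+v)\,h(u/(u+v))$, with $g(0,0)=0$. Since $g$ is symmetric and $\partial_u g=\log_2(1+v/u)$, it is nondecreasing in both arguments and strictly increasing in $u$ when $v>0$.

### A. Stochastic games and online sensor selection

Consider a finite zero-sum stochastic game $(S,A^1,A^2,P,r,b_0,\gamma)$ with $n=|S|$, $m=|A^2|\ge2$, and $\gamma\in(0,1)$. The initial state is drawn from $b_0$, which is also Player 1's initial belief. Player 1 maximizes the discounted reward. The fully observed game has a value $V^*$ and stationary security policies $\pi^{1,*},\pi^{2,*}$ [17]. For a distribution $d$ on $A^1$ and $a\in A^2$, let

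$$Q^*(s,d,a)=\mathbb E_{a^1\sim d}\Big[r(s,a^1,a)+\gamma\sum_q P(s,a^1,a,q)V^*(q)\Big],\qquad Q(s,d)=\min_a Q^*(s,d,a).$$

Let $\mathcal D=\{\pi^{1,*}(s):s\in S\}$ and $\Delta(s)=\max_{d\in\mathcal D}Q(s,d)-\min_{d\in\mathcal D}Q(s,d)$.

There are finitely many sensors, each with finitely many outputs. A sensor set $I$ returns the joint observation $\omega$ with probability $O^I(s,\omega)$. The objective of [2] is

$$J(b,I)=\sum_s\Delta(s)\,H(\mathbb 1_s(\mathbf s)\mid\boldsymbol\omega),\qquad \mathbf s\sim b,\quad\boldsymbol\omega\sim O^I(\mathbf s,\cdot).$$

The *greedy rule* starts from $I=\emptyset$ and repeatedly adds the sensor that minimizes $J$. It stops at a budget or, in the threshold version, as soon as $J\le\alpha$. The $Q_{\text{MDP}}$ *rule* maps a posterior $b'$ to a maximizer of $\sum_s b'(s)Q(s,d)$ over $\mathcal D$. Ties are broken in any deterministic way. More generally, a *sensor rule* $\mathsf I$ and an *action rule* $\mathsf d$ are arbitrary maps from beliefs to sensor sets and to distributions on $A^1$.

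**Remark 1.** In [2], $Q(s,d)$ averages over $a\sim\pi^{2,*}(s)$. We take the minimum because averaging can make safe and exploitable choices look equally good. The two definitions agree in turn-based games and in all of our counterexamples. The difference matters only for the upper bounds in Section V.

### B. Presumptions and blindness

A *decision rule* $\pi$ assigns a distribution $\pi(s,\cdot)$ on $A^2$ to each state. Step $t$ proceeds as follows.

1. Player 1 reads the sensors $I_t=\mathsf I(b_t)$ and forms $b_t'(s)\propto b_t(s)O^{I_t}(s,\omega_t)$.
2. Player 1 presumes a decision rule $\hat\pi_t$ and draws $a^1_t\sim\mathsf d(b_t')$. Simultaneously, Player 2 chooses $a_t^2$.
3. The state moves. Player 1 obtains $b_{t+1}$ from the prediction

$$\bar b_{t+1}(q)=\sum_{s,a}b_t'(s)\,\hat\pi_t(s,a)\,P(s,a_t^1,a,q).\tag{1}$$

A *presumption* $\hat\pi$ specifies each $\hat\pi_t$ as a function of Player 1's history. It is *open-loop* if $\hat\pi_t$ depends only on $t$, and *belief-feedback* if it depends only on $t$ and $b_t'$. The choice in [2] is $\hat\pi_t=\pi^{2,*}$. After an observation that it considered impossible, Player 1 restarts from an arbitrary belief. This never occurs when every $\hat\pi_t$ has positive entries.

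A strategy $\sigma$ of Player 2 may use the presumption, the rules, the entire past, and $s_t$ and $\omega_t$. It cannot use random draws that have not yet been made. We write $\mathbb E_\sigma$ for expectation under $\sigma$, and $\mathbb E_{\hat\pi}$ when Player 2 really follows the presumption. The *blindness* at time $t$ is

$$\beta_t=\sup_\sigma\ \mathbb E_\sigma\big[1/b_t(s_t)\big].$$

Under every deception, the belief that guides the sensor selection therefore satisfies $\Pr(b_t(s_t)\le x)\le x\beta_t$.

### C. Random rounding of beliefs

Fix $\varepsilon\in(0,1/10]$ and let $\delta_t=\varepsilon/((t+1)(t+2))$, so that $\sum_t\delta_t=\varepsilon$. An *exact* update sets $b_{t+1}=\bar b_{t+1}$. A *rounded* update draws independent uniform variables $u_q\in[0,1)$ and sets

$$b_{t+1}(q)\ \propto\ \exp\Big(\delta_t\big\lfloor\delta_t^{-1}\ln\bar b_{t+1}(q)+u_q\big\rfloor\Big),\tag{2}$$

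leaving zero entries at zero. Before normalization, each entry changes by a factor in $[e^{-\delta_t},e^{\delta_t}]$. Lemma 1 in the appendix shows that the accumulated error never exceeds a factor $e^{2\varepsilon}$.

A fixed schedule specifies which updates are rounded. We let $N_t$ be the number of exact updates among the first $t$. The model of [2] has $N_t=t$.

## III. Exponential Blindness Exploiting Predictable Attention

We first show that no presumption protects the greedy rule when its choices can be predicted.

**The hiding game:** The states are $\mathsf{Start}$, hiding places $x_1,\dots,x_m$, and an absorbing state $z$ in which the intruder is absent. Play begins at $\mathsf{Start}$, where Player 2's action $j\in[m]$ leads to $x_j$ or $z$ with probability $1/2$ each. From any hiding place, action $j$ leads to $x_j$. Player 1 guesses the state, earning $1$ if it is right and $0$ otherwise. Sensor $j\in[m]$ outputs $\mathsf{null}$ at $x_j$ and $z$, and it names the state elsewhere. The budget is one sensor per step.

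**Proposition 1.** *In the hiding game with the greedy and $Q_{\text{MDP}}$ rules, every presumption and every schedule satisfy*

$$\beta_t\ge\tfrac12e^{-2\varepsilon}m^{N_t}\qquad(t\ge1).$$

*If all updates are exact, Player 2 can ensure with probability $1/2$ that, for all $t\ge1$, $b_t(s_t)\le m^{-t}$ and Player 1's guess is wrong.*

All proofs are in the appendix. Here, the greedy rule leaves the least likely place unsearched, and Player 2 moves there. Presuming this move does not help, because a different place then becomes the least likely one.

Rounding alone is also insufficient.

**Proposition 2.** *There is a game with $m^2+m$ states and one sensor, read at every step, in which every open-loop presumption and every schedule satisfy $\beta_t\ge\frac12e^{-2\varepsilon}m^{t-2}$ for $t\ge1$.*

This covers the security policy and its mixtures with uniformly random actions. In the proof, Player 2 imitates whichever harmless signal pattern it is presumed least likely to imitate.

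## IV. Belief-Feedback Presumptions Preventing Inattention Blindness

We now construct a presumption that is nearly the worst possible opponent for the player who holds it. Player 1's beliefs are accurate against that opponent, and no other opponent can do much more harm.

### A. Construction by Backward Induction

We measure harm by *scores* $f_t(b,s)\ge0$, defined whenever $b(s)>0$. Sums weighted by a belief run over its support. Let

$$F_t=\sup_b\sum_s b(s)f_t(b,s),\qquad F=\sum_{t\ge0}F_t,$$

and assume that $F<\infty$. The main example is $f_t(b,s)=w_t/b(s)$. This score is unbounded, but $F_t\le nw_t$.

Let $M_t=\lceil10nm^2/\delta_t^4\rceil$. Let $\Pi_t$ be the finite set of decision rules $(1-\delta_t)\tau+\delta_t/m$, where $\tau$ is a decision rule whose entries are multiples of $1/M_t$. Lemma 2 gives finite sets $\mathcal B_t$ containing every belief that the construction can reach.

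The function $U_t(b,s)$ below is the largest future score that Player 2 can collect when the belief is $b$ and the state is $s$. It is scaled down by $m$ at each exact update. Given a posterior $b'$ and a candidate rule $\pi$, draw $a^1\sim\mathsf d(b')$, and let $b^\pi$ be the next belief if $\pi$ is presumed. Define

$$G_t^\pi(b';s,a)=\mathbb E\Big[\sum_qP(s,a^1,a,q)\,U_{t+1}(b^\pi,q)\Big],$$

$$\Gamma_t(b',\pi)=\sum_sb'(s)\Big(\max_aG_t^\pi(b';s,a)-\sum_a\pi(s,a)G_t^\pi(b';s,a)\Big).$$

The expectation is over $a^1$ and the rounding, and terms with zero transition probability are omitted. Thus $\Gamma_t$ is the gain that Player 1 expects Player 2 to obtain by departing from $\pi$ for one step.

---

**Algorithm 1** Belief-Feedback Presumption for Horizon $T$

1. Set $U_{T+1}=0$. Perform steps 2 and 3 for $t=T,\dots,0$.
2. Consider each posterior $b'$ that can arise from $\mathcal B_t$. If update $t$ is rounded, choose $\hat\pi_t(b')\in\arg\min_{\pi\in\Pi_t}\Gamma_t(b',\pi)$. Otherwise, let $\hat\pi_t(b')$ be uniform.
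3. For each $b\in\mathcal B_t$ and each $s$ in its support, with $b'$ the posterior after $\omega$, set

$$U_t(b,s)=f_t(b,s)+m^{N_t-N_{t+1}}\sum_\omega O^{\mathsf I(b)}(s,\omega)\max_aG_t^{\hat\pi_t(b')}(b';s,a).\tag{3}$$

---

**Proposition 3.** *For every game, collection of sensors, pair of rules $\mathsf I,\mathsf d$, schedule, and sequence of scores, there is a belief-feedback presumption with positive entries such that every strategy $\sigma$ satisfies*

$$\mathbb E_\sigma\sum_{t\ge0}m^{-N_t}f_t(b_t,s_t)\ \le\ \min\Big\{e^{4\varepsilon}F,\ \ \mathbb E_{\hat\pi}\sum_{t\ge0}f_t(b_t,s_t)+4\varepsilon F\Big\}.\tag{4}$$

*Algorithm 1 achieves (4) with the sums truncated at $T$. If the game and sensors are fixed and all updates are rounded, it uses polynomially many real operations and evaluations of $\mathsf I,\mathsf d,f_t$ in $T/\varepsilon$.*

The rules $\mathsf I$ and $\mathsf d$ may be discontinuous, but rounding makes $G_t^\pi$ continuous in $\pi$. A fixed point then gives a rule with a small gain $\Gamma_t$. Rounding on a logarithmic scale matters because $U_t(b,s)$ can be as large as a multiple of $1/b(s)$, so we must control relative errors in the belief.

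### B. The Optimal Rate of Blindness

**Proposition 4.** *(i) Let $w_t>0$ with $\sum_{t\ge0}w_t\le1$. For every game, collection of sensors, pair of rules, and schedule, some belief-feedback presumption satisfies*

$$\beta_t\le e^{4\varepsilon}\,n\,m^{N_t}/w_t\qquad\text{for all }t.$$

*If all updates are rounded, then for every $\sigma$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$b_t(s_t)\ge e^{-4\varepsilon}\eta\,w_t/n\qquad\text{for all }t\text{ simultaneously.}$$

*(ii) For every $n\ge3$ and $\varepsilon$, there is a game with $n$ states and one sensor, read at every step, in which every presumption and every schedule satisfy*

$$\sum_{t\ge1}\frac1{\beta_t}\le\frac{e^{3\varepsilon}}{n-2}.$$

Together with Proposition 1, part (i) shows that each exact update costs a factor $m$ in the worst case, while all rounded updates together cost only a polynomial factor.

The two parts also give a Kraft inequality. Consider target bounds $\beta_t\le c_t$ for $t\ge1$, with all updates rounded and $\varepsilon$ sufficiently small. The targets are attainable in every $n$-state game if $\sum_t1/c_t<1/n$. They are unattainable in some $n$-state game if $\sum_t1/c_t>1/(n-2)$. In particular, growth of order $t\log^2t$ can always be achieved, and growth of order $t\log t$ cannot. The obstruction is an opponent who strikes only once, since the presumption must spread one unit of probability over all possible times of the strike.

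**Remark 2.** One could bound $1/b_t(s_t)$ by imposing a floor on the belief. Such a player can never rule out a state, and it may keep paying for sensors after a threat has been excluded. Our beliefs stay close to the posteriors of a feasible policy, and (4) also controls the sensing cost. Round all updates, let $c(I)\ge0$ be the cost of $I$, and put $\bar c=\max_Ic(I)/(1-\gamma)$. For $\lambda>0$, take

$$f_t(b,s)=\gamma^tc(\mathsf I(b))+\lambda w_t/b(s).$$

Then $\beta_t\le e^{4\varepsilon}(n+\bar c/\lambda)/w_t$. By (4) and Lemma 1, no deception raises the expected discounted sensing cost by more than $2\lambda n+4\varepsilon\bar c$ above its value when the presumption is correct.

### C. Retaining the Security Policy

Player 1 may also want accurate beliefs when Player 2 is honest. Following the idea of restricted Nash responses [18], let it presume that Player 2 has a hidden type, drawn once. With probability $1-\rho$, the type is honest and plays $\pi^{2,*}$. Player 1 filters over states and types, and it applies $\mathsf I$ and $\mathsf d$ to the marginal belief on $S$.

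**Proposition 5.** *Let $\rho\in(0,1)$, let $w_t$ be as above, and round all updates. There is a presumption for the dishonest type under which the marginal belief satisfies $\beta_t\le e^{4\varepsilon}n/(\rho w_t)$. If Player 2 plays $\pi^{2,*}$, then at every time the expected total variation distance between the marginal belief and the true conditional distribution of $s_t$ is at most $\rho+2\varepsilon$.*

## V. Value Loss Caused by Exact Updates

Suppose that Player 1 uses the $Q_{\text{MDP}}$ rule and that $J(b,\mathsf I(b))\le\alpha$ for all $b$. Against the presumed opponent, its loss is at most $\alpha/(1-\gamma)$ [2, Prop. 1]. We consider the loss against the best deceiver,

$$L=\sup_\sigma\ \mathbb E_\sigma\Big[V^*(s_0)-\sum_t\gamma^tr(s_t,a_t^1,a_t^2)\Big].$$

**Proposition 6.** *Let all updates be exact, $\gamma m>1$, $\theta=\log(1/\gamma)/\log m$, and $\bar\Delta=\max_s\Delta(s)$.*

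*(i) Presuming uniformly random actions gives*

$$L\le\Big(\frac{\gamma m}{\gamma m-1}+\frac1{1-\gamma}\Big)\bar\Delta^{1-\theta}(n\alpha)^\theta .$$

*(ii) For each $\theta'>\theta$, there is a game with $2m+1$ states and rewards in $\{-1,0\}$ with the following property. For every sufficiently small $\alpha$, there are $m$ sensors with which the greedy threshold rule always reaches $J\le\alpha$, and yet every presumption has $L\ge\alpha^{\theta'}$.*

Thus no model of the opponent has a better worst-case exponent than the uniform model. In (ii), Player 2 evades the sensors for about $\log_m(1/\alpha)$ steps, until Player 1 stops watching. The wait costs only a discount factor of about $\alpha^\theta$.

With all updates rounded, the exponent returns to $1$. Applying Proposition 3 to the scores $\gamma^t\ell$ of Lemma 4 gives $L\le e^{4\varepsilon}\alpha/(1-\gamma)$.

## VI. Numerical Examples

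### A. The hiding game with two places

Let $m=2$ and $\gamma=0.99$. With exact updates, Proposition 1 shows that every presumption loses at least $\gamma/(2(1-\gamma))=49.5$.

With rounding, a good presumption can be found directly. While the intruder is unseen, presume that it moves to $x_1$ with probability $\nu$. The probability of reading sensor 1 next is continuous in $\nu\in(0,1)$. It equals $1$ when $\nu/(1-\nu)<e^{-2\delta_t}$ and $0$ when $\nu/(1-\nu)>e^{2\delta_t}$. Choose $\nu$ so that it equals $1/2$, and presume uniform moves after a detection.

Under any strategy, the intruder is now present and unseen through time $t$ with probability $2^{-t-1}$. Player 1 errs exactly on this event, since it guesses $z$ until a detection and either sensor identifies the state afterward. The loss is $\gamma/(2(2-\gamma))\approx0.49$, however small $\varepsilon$ is.

### B. Size of the exponent

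The random games in [2] have $\gamma=0.9$ and $m=4$, for which $\theta\approx0.076$. Halving the bound of Proposition 6 then requires a threshold about $9{,}000$ times smaller. This is a worst-case statement for these parameters and does not predict the loss in a typical random game.

## VII. Conclusions

We asked whether the choice of an opponent model can prevent inattention blindness. No model protects greedy sensor selection with exact updates. A belief-feedback model with arbitrarily fine random rounding protects every sensor rule, at a rate governed by a Kraft inequality. Our algorithm is polynomial in the horizon but exponential in the numbers of states and opponent actions. Whether the same guarantee can be obtained efficiently in large games remains open.

## Appendix: Proofs

**Lemma 1.** *Let $p_t$ be the belief computed from the same $I_k,\omega_k,a_k^1,\hat\pi_k$, $k<t$, without rounding. If no restart has occurred, then $e^{-2\varepsilon}p_t\le b_t\le e^{2\varepsilon}p_t$ entrywise. If Player 2 follows the presumption, then $p_t$ is the conditional distribution of $s_t$ given Player 1's history before $\omega_t$.*

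*Proof.* Let $K_k(s,q)=O^{I_k}(s,\omega_k)\sum_a\hat\pi_k(s,a)P(s,a_k^1,a,q)$. Then

$$p_t\propto b_0K_0\cdots K_{t-1},\qquad b_t\propto b_0K_0R_0\cdots K_{t-1}R_{t-1},$$

where $R_k$ is diagonal with diagonal entries in $[e^{-\delta_k},e^{\delta_k}]$. All matrices are nonnegative, so the two products agree entrywise within a factor $e^{\varepsilon}$. Normalization contributes at most another such factor. The last claim is Bayes' rule, since Player 1's choices and random draws are independent of the states given its history. ∎

For a rounded update, let $\bar\Pi_t\supseteq\Pi_t$ be the compact convex set of decision rules with all entries at least $\delta_t/m$. For an exact update, let $\bar\Pi_t$ contain only the uniform rule.

**Lemma 2.** *There are finite sets $\mathcal B_t$, with $\mathcal B_0=\{b_0\}$, such that $b_t\in\mathcal B_t$ and $\hat\pi_t\in\bar\Pi_t$ imply $b_{t+1}\in\mathcal B_{t+1}$. If the game and sensors are fixed and all updates are rounded, $|\mathcal B_t|$ is polynomially bounded in $(t+1)/\varepsilon$.*

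*Proof.* Let $\kappa$ be the smallest positive entry of $b_0$, $P$, and all $O^I$. Put $\varphi_0=\kappa$ and $\varphi_{t+1}=\varphi_t\kappa^2\delta_t/(2m)$. Suppose that the positive entries of $b_t$ are at least $\varphi_t$. Then those of $b_t'$ are at least $\kappa\varphi_t$, those of $\bar b_{t+1}$ are at least $2\varphi_{t+1}$, and those of $b_{t+1}$ are at least $\varphi_{t+1}$.

For an exact update, let $\mathcal B_{t+1}$ consist of the finitely many successors of $\mathcal B_t$. For a rounded update, take all beliefs whose positive entries are at least $\varphi_{t+1}$ and have ratios that are integer powers of $e^{\delta_t}$. Scaling the largest entry to $1$ shows that there are at most $(2+\delta_t^{-1}\ln(1/\varphi_{t+1}))^n$ of them. Finally, $\ln(1/\varphi_{t+1})=O((t+1)\ln((t+2)/\varepsilon))$. ∎

Let $C_t=\max_{b\in\mathcal B_t}\sum_sb(s)U_t(b,s)$.

**Lemma 3.** *For every posterior $b'$ arising from $\mathcal B_t$ and every $\pi\in\bar\Pi_t$,*

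$$\sum_{s,a}b'(s)\pi(s,a)G_t^\pi(b';s,a)\le e^{2\delta_t}C_{t+1}.\tag{5}$$

*If update $t$ is rounded, then $\min_{\pi\in\Pi_t}\Gamma_t(b',\pi)\le2\delta_tC_{t+1}$.*

*Proof.* Write $\delta=\delta_t\le1/20$, $M=M_t$, and $C=C_{t+1}$. Define the nonnegative random variables

$$W^\pi(s,a)=b'(s)\sum_qP(s,a^1,a,q)U_{t+1}(b^\pi,q),$$

with $W^\pi(s,a)=0$ if $b'(s)=0$. Their means are $b'(s)G_t^\pi(b';s,a)$. The prediction $\bar b$ in (1) satisfies $\bar b\le e^{2\delta}b^\pi$. Hence, for every realization,

$$\sum_{s,a}\pi(s,a)W^\pi(s,a)=\sum_q\bar b(q)U_{t+1}(b^\pi,q)\le e^{2\delta}C.$$

Taking expectations proves (5). Since $\pi\ge\delta/m$, we also have $\sum_{s,a}W^\pi(s,a)\le K:=me^{2\delta}C/\delta$ for every realization. Now assume that the update is rounded.

*Continuity.* Let $\pi,\tilde\pi\in\bar\Pi_t$ differ by at most $\eta$ in each entry. Their logarithms differ by at most $m\eta/\delta$. For a given $a^1$, the two predictions have the same support, and the logarithms of their positive entries also differ by at most $m\eta/\delta$.

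Use the same $a^1$ and the same variables $u_q$ for both rules. Since $\Pr(\lfloor x+u\rfloor\ne\lfloor y+u\rfloor)\le|x-y|$, we get $\Pr(b^\pi\ne b^{\tilde\pi})\le nm\eta/\delta^2$. When the beliefs agree, $W^\pi=W^{\tilde\pi}$. Therefore

$$\sum_{s,a}\big|\mathbb EW^\pi(s,a)-\mathbb EW^{\tilde\pi}(s,a)\big|\le2Knm\eta/\delta^2.\tag{6}$$

*Fixed point.* Consider the correspondence

$$\pi\mapsto\arg\max_{\tau\in\bar\Pi_t}\sum_{s,a}\tau(s,a)\,\mathbb EW^\pi(s,a).$$

It maps the compact convex set $\bar\Pi_t$ to nonempty convex subsets of itself, and its graph is closed by (6). By Kakutani's theorem [19], it has a fixed point $\pi$. A rule in $\bar\Pi_t$ can put weight at least $1-\delta$ on a best action at every state, so

$$\sum_{s,a}\pi(s,a)\,\mathbb EW^\pi(s,a)\ge(1-\delta)\sum_s\max_a\mathbb EW^\pi(s,a).$$

Together with (5), this gives $\Gamma_t(b',\pi)\le\delta e^{2\delta}C/(1-\delta)$.

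*Discretization.* Choose $\tilde\pi\in\Pi_t$ within $1/M$ of $\pi$ in each entry. Replacing $\mathbb EW^\pi$ by $\mathbb EW^{\tilde\pi}$ changes each of the two terms of $\Gamma_t$ by at most the bound in (6). Replacing the weights $\pi$ by $\tilde\pi$ changes the second term by at most $K/M$. Thus

$$\Gamma_t(b',\tilde\pi)-\Gamma_t(b',\pi)\le\frac{5Knm}{M\delta^2}\le\tfrac12\delta e^{2\delta}C.$$

The claim follows because $e^{0.1}(1/0.95+1/2)<2$. ∎

**Lemma 4.** *Under the assumptions at the start of Section V, define*

$$\ell(b,s)=\sum_\omega O^{\mathsf I(b)}(s,\omega)\big(V^*(s)-Q(s,\mathsf d(b'))\big).$$

*Then $0\le\ell\le\bar\Delta$ and $\sum_sb(s)\ell(b,s)\le\alpha$. For every presumption with positive entries, $L\le\sup_\sigma\mathbb E_\sigma\sum_t\gamma^t\ell(b_t,s_t)$.*

*Proof.* The first claim follows from $\max_{d\in\mathcal D}Q(s,d)=V^*(s)$. The second is the one-step estimate of [2, Lemma 2], which we verify for our $Q$. Let $s^*$ be a most likely state under $b'$, so that $b'(s)\le1/2$ for all other states. Comparing $\mathsf d(b')$ with $\pi^{1,*}(s^*)$ gives

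$$\sum_sb'(s)\big(V^*(s)-Q(s,\mathsf d(b'))\big)\le\sum_{s\ne s^*}b'(s)\Delta(s)\le\sum_sh(b'(s))\Delta(s).$$

The average of the right side over $\omega$ is $J(b,\mathsf I(b))\le\alpha$.

By telescoping, the loss against $\sigma$ equals $\sum_t\gamma^t\mathbb E_\sigma[V^*(s_t)-Q^*(s_t,\mathsf d(b_t'),a_t^2)]$. The last claim follows from $Q^*(s,d,a)\ge Q(s,d)$. ∎

*Proof of Proposition 1.* In the hiding game, $V^*$ is constant, $\Delta\equiv1$, and the $Q_{\text{MDP}}$ rule guesses a most likely state. We have $J(b,\{j\})=2g(b(x_j),b(z))$. Whenever $b_t(z)>0$, the selected sensor $j_t$ therefore minimizes $b_t(x_j)$.

Let $E_t$ be the event that $s_k=x_{j_k}$ for $1\le k\le t$. On $E_t$, the observations at these times are $\mathsf{null}$ and $b_k(z)>0$. Put $o_0=1$ and $o_k=b_k(x_{j_k})/b_k(z)$. For any presumption and any $k<t$,

$$\sum_j\bar b_{k+1}(x_j)\big/\bar b_{k+1}(z)=o_k.$$

Rounding increases this ratio by at most a factor $e^{2\delta_k}$, and the least likely place carries at most a $1/m$ share. Hence $o_{k+1}\le e^{2\delta_k}o_k/m$, and $b_t(s_t)\le o_t\le e^{2\varepsilon}m^{-t}$ on $E_t$.

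At time $k$, Player 2 knows $\bar b_{k+1}$, which depends on neither player's current action. Let it play a most likely value of $j_{k+1}$. This prediction is certain for an exact update, and it is right with probability at least $1/m$ otherwise. Thus $\Pr(E_t)\ge\frac12m^{-(t-N_t)}$, which proves the bound on $\beta_t$.

If all updates are exact, $\bigcap_tE_t$ has probability $1/2$. On this event, $o_t\le m^{-t}<1$, so Player 1 guesses $z$ at every $t\ge1$. ∎

*Proof of Proposition 2.* Take states $x_i$ and $z_{ij}$ for $i,j\in[m]$, with $b_0(x_i)=1/(2m)$ and $b_0(z_{ij})=1/(2m^2)$. Player 2's action $j$ moves $x_i$ to $x_j$, while $z_{ij}$ always moves to $z_{ji}$. The sensor outputs $i$ at $x_i$ and $z_{ij}$. Player 1 has one action, and all rewards are zero.

For a pair $(i,j)$, let $i_0,i_1,\dots$ be the sequence $i,j,i,j,\dots$, and put $\Lambda_{ij}=\prod_{k<t}\hat\pi_k(x_{i_k},i_{k+1})$. For each $k$, the pair $(i_k,i_{k+1})$ ranges over $[m]^2$ as $(i,j)$ does. The inequality of arithmetic and geometric means gives $\prod_{i,j}\Lambda_{ij}\le m^{-m^2t}$. Hence some pair has $\Lambda_{ij}\le m^{-t}$.

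With probability $1/(2m)$, play starts at $x_i$, and Player 2 can follow this sequence. A start at $z_{ij}$ would produce the same observations, so $p_t(s_t)\le m\Lambda_{ij}\le m^{1-t}$. By Lemma 1, $\beta_t\ge e^{-2\varepsilon}m^{t-1}/(2m)$. ∎

*Proof of Proposition 3.* Fix $T$ and run Algorithm 1. Every presumed rule has positive entries, so $b_t(s_t)>0$ almost surely under every $\sigma$. With the presumption fixed, Player 2 faces a finite Markov decision process on pairs of beliefs and states. Equation (3) is its Bellman recursion. Therefore

$$\sup_\sigma\mathbb E_\sigma\sum_{t\le T}m^{-N_t}f_t(b_t,s_t)=\sum_sb_0(s)U_0(b_0,s)=C_0.$$

Write $G$ for $G_t^{\hat\pi_t(b')}(b';\cdot,\cdot)$. For a rounded update, set $\psi_t(b',s)=\max_aG(s,a)-\sum_a\hat\pi_t(s,a)G(s,a)$. For an exact update, set $\psi_t=0$. In both cases, $\psi_t\ge0$ and

$$m^{N_t-N_{t+1}}\max_aG(s,a)\le\sum_a\hat\pi_t(s,a)G(s,a)+\psi_t(b',s).\tag{7}$$

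For an exact update, this holds because $G\ge0$ and $\hat\pi_t$ is uniform. By Lemma 3,

$$\sum_sb'(s)\psi_t(b',s)\le2\delta_tC_{t+1}.\tag{8}$$

*First bound.* Multiply (3) by $b(s)$ and sum over $s$. We have $b(s)O^{\mathsf I(b)}(s,\omega)=\Pr_b(\omega)\,b'(s)$, where $\Pr_b(\omega)$ is the probability of $\omega$ under $b$. Then (5), (7), and (8) give

$$C_t\le F_t+(e^{2\delta_t}+2\delta_t)C_{t+1}\le F_t+e^{4\delta_t}C_{t+1}.$$

Hence $C_t\le e^{4\varepsilon}F$ for all $t$.

*Second bound.* Substituting (7) into (3) and iterating gives

$$C_0\le\mathbb E_{\hat\pi}\sum_{t\le T}\big(f_t(b_t,s_t)+\psi_t(b_t',s_t)\big).$$

By Lemma 1, the conditional distribution of $s_t$ under $\hat\pi$ is at most $e^{2\varepsilon}b_t$. Thus (8) gives $\mathbb E_{\hat\pi}\psi_t(b_t',s_t)\le2e^{2\varepsilon}\delta_tC_{t+1}$. These terms sum to at most $2\varepsilon e^{6\varepsilon}F\le4\varepsilon F$.

*Infinite horizon.* The sets $\mathcal B_t$ and $\Pi_t$ are finite and do not depend on $T$. A diagonal argument gives a sequence of horizons along which every $\hat\pi_t(b')$ is eventually constant. Let $\hat\pi$ be the limit. For any $k$, it agrees through time $k$ with an output of Algorithm 1 for some $T\ge k$. By Lemma 1, when Player 2 follows that output, the expected scores after time $k$ sum to at most $e^{2\varepsilon}\sum_{t>k}F_t$. Consequently,

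$$\mathbb E_\sigma\sum_{t\le k}m^{-N_t}f_t\le\min\Big\{e^{4\varepsilon}F,\ \ \mathbb E_{\hat\pi}\sum_{t\le k}f_t+e^{2\varepsilon}\sum_{t>k}F_t+4\varepsilon F\Big\}.$$

Letting $k\to\infty$ proves (4).

*Operation count.* Lemma 2 bounds $|\mathcal B_t|$, and $|\Pi_t|\le(M_t+1)^{nm}$. Each value of $G_t^\pi$ is an average over at most $2^n|A^1|$ outcomes, whose probabilities are explicit from (2). Counting logarithms, exponentials, and floors as real operations, the total is polynomial in $T/\varepsilon$. ∎

*Proof of Proposition 4.* (i) Apply Proposition 3 with $f_t(b,s)=w_t/b(s)$, for which $F\le n$. Every $\sigma$ then satisfies

$$\mathbb E_\sigma\sum_tm^{-N_t}w_t/b_t(s_t)\le e^{4\varepsilon}n.$$

Keeping one term bounds $\beta_t$. When $N_t\equiv0$, Markov's inequality for the whole sum gives the simultaneous bound.

(ii) Take states $x,z,y_1,\dots,y_{n-2}$, with $b_0(z)=e^{-\varepsilon}$ and $b_0(x)=1-e^{-\varepsilon}$. At $x$, Player 2's action $0$ stays at $x$, and action $i\ge1$ moves to $y_i$. All other states are absorbing. The sensor outputs $\mathsf{null}$ at $x$ and $z$, and it names the state elsewhere. Player 1 has one action, and all rewards are zero.

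Run Player 1 on the sequence of $\mathsf{null}$ observations. Its presumed rules then depend only on its rounding variables. Define

$$Z_{t,i}=\hat\pi_{t-1}(x,i)\prod_{k<t-1}\hat\pi_k(x,0).$$

For every realization, $\sum_{t,i\ge1}Z_{t,i}\le1$. By Lemma 1,

$$b_t(y_i)\le e^{2\varepsilon}\,\frac{p_t(y_i)}{p_t(z)}=e^{3\varepsilon}b_0(x)Z_{t,i}.$$

Let Player 2 wait and then play $i$ at time $t-1$. With probability $b_0(x)$, independently of the rounding variables, the observations before time $t$ are $\mathsf{null}$ and $s_t=y_i$. By Jensen's inequality,

$$\beta_t\ge e^{-3\varepsilon}\,\mathbb E[1/Z_{t,i}]\ge e^{-3\varepsilon}/\mathbb EZ_{t,i}.$$

Summing the reciprocals over $t$ and $i$ gives $(n-2)\sum_{t\ge1}1/\beta_t\le e^{3\varepsilon}$. ∎

*Proof of Proposition 5.* Form two copies of the game with initial weights $1-\rho$ and $\rho$. In the first copy, Player 2's action is replaced by a draw from $\pi^{2,*}$. The sensors ignore the copy, and the rules use the marginal belief $b^S$. Apply Proposition 3 with the score $w_t/b^S(s)$, for which $F\le n$.

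Play against any $\sigma$ in the original game has the law of play in the doubled game conditioned on the second copy. This event has probability $\rho$, which gives the bound on $\beta_t$.

Play against $\pi^{2,*}$ has the law of the doubled game under $\hat\pi$, conditioned on the first copy. Let $Y$ be the mass of $p_t$ on the second copy. Then $\mathbb E_{\hat\pi}Y=\rho$, and by Jensen's inequality,

$$\mathbb E_{\hat\pi}[Y\mid\text{first copy}]=\frac{\mathbb E_{\hat\pi}[Y(1-Y)]}{1-\rho}\le\rho.$$

The true conditional distribution of $s_t$ is $p_t$ conditioned on the first copy. Its total variation distance from the marginal of $p_t$ is at most $Y$. By Lemma 1, the distance between $p_t$ and $b_t$ is at most $1-e^{-2\varepsilon}\le2\varepsilon$. ∎

*Proof of Proposition 6.* (i) The probability of a play up to time $t$ under $\sigma$ is at most $m^t$ times its probability under uniform actions. Under uniform actions, the filter is correct and $\mathbb E[1/b_t(s_t)]\le n$. Hence $\beta_t\le nm^t$. Lemma 4 gives $\ell(b,s)\le\min\{\bar\Delta,\alpha/b(s)\}$, so

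$$L\le\sum_t\gamma^t\min\{\bar\Delta,\ n\alpha m^t\}.$$

We may assume that $\alpha,\bar\Delta>0$. Split the sum at $t^*=\log_m(\bar\Delta/(n\alpha))$. The terms with $t\le t^*$ total at most $\bar\Delta\gamma^{t^*}\gamma m/(\gamma m-1)$, and the others total at most $\bar\Delta\gamma^{t^*}/(1-\gamma)$. The claim follows from $\gamma^{t^*}=(n\alpha/\bar\Delta)^\theta$.

(ii) *The game.* Choose $\xi\in(0,1/2)$ such that $\theta_\xi:=-\log_m(\gamma(1-\xi))<\theta'$. The states are $x_j,y_j$ for $j\in[m]$, and $z$. Let $b_0(x_1)=b_0(z)=1/2$ and $A^1=A^2=[m]$. At any $x_i$, Player 2's action $j$ leads to $x_j$ with probability $1-\xi$ and to $y_j$ with probability $\xi$. All other states lead to $z$. The reward is $-1$ at $y_j$ when $a^1\ne j$, and it is $0$ otherwise.

Then $V^*=0$. We take a pure security policy for Player 1, so that $\mathcal D$ is the set of pure actions. We have $\Delta(y_j)=1$, and $\Delta=0$ elsewhere.

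*The sensors.* Choose $\zeta\in(0,1)$ with $g(\zeta,1)\le\alpha$. Sensor $j$ outputs $\mathsf{null}$ at $x_j$ and $z$, and it outputs $\mathsf{null}$ with probability $\zeta$ at $y_j$. In all other cases, it names the state. For every belief,

$$J(b,\{j\})=g\big(\zeta b(y_j),\ b(x_j)+b(z)\big)\le\alpha.$$

The threshold rule therefore reads at most one sensor. It reads none at time $0$.

*The deception.* At time $t$, Player 2 can compute $b_{t+1}$. If Player 1 will read sensor $j$, Player 2 plays $j$. If Player 1 will read no sensor, its next action is already determined, and Player 2 plays a different index.

Consider the play along which the state stays in $X=\{x_1,\dots,x_m\}$. This play is deterministic. Let $\tau\ge1$ be its first positive time without sensing. For $t<\tau$, put

$$\mu=b_t'(X),\qquad o_t=\frac{\mu}{1-\mu},\qquad\mu_j=\sum_ib_t'(x_i)\hat\pi_t(x_i,j).$$

Then $o_0=1$, and the next belief is

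$$b_{t+1}(x_j)=(1-\xi)\mu_j,\qquad b_{t+1}(y_j)=\xi\mu_j,\qquad b_{t+1}(z)=1-\mu>0.$$

For fixed $\mu$, the value $J(b_{t+1},\{j\})$ is strictly increasing in $\mu_j$. If a sensor $j$ is read, it therefore satisfies $\mu_j\le\mu/m$. The $\mathsf{null}$ observation then gives $o_{t+1}\le\mu_j/(1-\mu)\le o_t/m$. By induction, $o_t\le m^{-t}$ for $t<\tau$, and

$$J(b_{t+1},\emptyset)=\sum_jh(\xi\mu_j)\le m\,h(\xi m^{-t}).$$

Let $T$ be the least nonnegative integer with $m\,h(\xi m^{-T})\le\alpha$. Then $\tau\le T+1$, and $T=(1+o(1))\log_m(1/\alpha)$ as $\alpha\to0$.

With probability $(1-\xi)^{\tau-1}\xi$, the state stays in $X$ before time $\tau$ and then enters a state $y_j$ at which Player 1 acts wrongly. No reward is positive, so

$$L\ge\gamma\xi\,\big(\gamma(1-\xi)\big)^T=\alpha^{\theta_\xi+o(1)}.$$

This bound does not depend on the presumption, and it exceeds $\alpha^{\theta'}$ for all sufficiently small $\alpha$. ∎
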